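# The Exact Time Complexity of Directed Drift

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A hidden sequence $w^*\in\{-1,1\}^n$ is to be identified from uniformly random vertices of its positive half-space. Fang and Venkatesh placed the expected number of mistakes of the on-line Directed Drift algorithm between $\Omega(e^{0.139n})$ and $O((n/2)^n)$. It is shown here that, from every incorrect initial hypothesis, this number is
$$(C+o(1))\,2^n\,n^{\pi/4}\,e^{-\kappa\sqrt n},\qquad \kappa=1.71799\ldots,$$
where $C$ is explicit and depends only on the parity of $n$. The growth rate of the asynchronous batch algorithm is then determined for every batch size. Its threshold for a linear mistake bound is $\frac14\pi n\log n$, half the size previously shown to suffice. Finally, if only the misclassified examples of a batch may vote, the threshold falls to $(1.076\ldots)\,n/\log n$.

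## 1. The Learning Problem

Let $\mathbb B=\{-1,1\}$ and fix an unknown target $w^*\in\mathbb B^n$. An *example* is a uniformly random point of the half-space $\{u\in\mathbb B^n:\langle w^*,u\rangle\ge0\}$, and successive examples are independent. A learner holds a hypothesis $w\in\mathbb B^n$, which *misclassifies* $u$ if $\langle w,u\rangle<0$.

The algorithms below test one example at a time and flip one bit of $w$ after each mistake. A batch algorithm may consult $m-1$ further examples before choosing the bit. Time is measured by the number $M$ of mistakes that trigger an update. We write $d\ge1$ for the initial Hamming distance from $w^*$. Both $d$ and $m$ may depend on $n$, and logarithms are natural.

Directed Drift is due to Venkatesh [9]. Fang and Venkatesh [3] used a Markov chain analysis to prove that
$$(1.77\ldots)\,e^{(0.139\ldots)n}+O(n)\;\le\;\mathbf EM\;\le\;2^{-n}n^n\bigl(1+O(n^{-1})\bigr).$$
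They also showed that batches of $\frac12\pi n\log n$ examples give $\mathbf EM=O(n)$. We compare with the theorems as stated in the conference version of [3], and know of no later improvement.

Among related results, Kinzel and Urbanczik [6] argued by a large-$n$ expansion that an on-line update of binary weights cannot, on average, increase a positive overlap with the target. Baldassi [1] gave a mean-field analysis of learners with hidden synaptic states. Marino and Ricci-Tersenghi [8] observed batch-size thresholds numerically in other teacher–student models. The one-shot majority vote, or clipped Hebb rule, is analysed in [2, 5]. It needs only $O(n\log n)$ examples in all, and we make no claim to improve total sample size.

We close the gap in the on-line bounds and sharpen the single-bit batch theory. Table 1 summarises the results.

| | Fang and Venkatesh [3] | This paper |
|---|---|---|
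| Algorithm D: $\mathbf EM$ | $\Omega(e^{0.139n})$ and $O((n/2)^n)$ | $\sim C\,2^nn^{\pi/4}e^{-\kappa\sqrt n}$ |
| Algorithm D′: batch size for $\mathbf EM=O(n)$ | $\frac12\pi n\log n$ suffices | sharp threshold $\frac14\pi n\log n$ |
| Algorithm D′: smaller batches | simulations | growth rate for every $m$ |
| Algorithm D\*: batch size for $\mathbf EM=O(n)$ | not considered | sharp threshold $(1.076\ldots)\,n/\log n$ |

*Table 1: D is on-line Directed Drift and D′ is its asynchronous batch version. In D\* only misclassified examples vote.*

## 2. On-Line Learning

**Algorithm D** (*Directed Drift* [9]).

**D1.** [Start.] Choose any $w\in\mathbb B^n$.

**D2.** [Test.] Draw an example $u$. If $\langle w,u\rangle\ge0$, repeat this step.

**D3.** [Update.] Flip $w_j$, where $j$ is uniform on $\{j:w_j\ne u_j\}$. Return to D2.

A blind walk on the cube would need about $2^n$ steps to find $w^*$. At distance $k$ from the target, Step D3 improves the odds of repairing a wrong bit only by a factor $1+\Theta(k^{-1/2})$. Over the distances $k\le n/2$ these gains multiply to $e^{\Theta(\sqrt n)}$.

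To state the precise result, put $\alpha_i=4^{-i}\binom{2i}{i}$ and $\eta_k=1/\sum_{0\le i<k/2}\alpha_i$. Let $\chi=0$ for odd $n$ and $\chi=1$ for even $n$. Define
$$\kappa=\sqrt{\frac\pi2}\int_0^{\pi/2}\frac{\sin t}{t}\,dt,\qquad g_\chi(\theta)=\frac{\pi\sin^2\theta}{2\theta^2}-\frac{\sin2\theta}{\theta}-\chi\,\frac{\tan\theta}{\theta},$$
$$\sigma=\lim_{K\to\infty}\Bigl[\sum_{k=1}^K\log(1+\eta_k)-\sqrt{2\pi K}+\frac\pi4\log 2K\Bigr],$$
$$\log C_\chi=\frac1\pi-\sigma-\int_0^{\pi/4}\Bigl[g_\chi(\theta)+\frac\pi4\Bigl(\frac1{\sin^2\theta}-\frac1{\theta^2}\Bigr)\Bigr]\sin2\theta\,d\theta .$$
Numerically, $C_0\approx2.64$ and $C_1\approx4.60$.

**Theorem 1** *Uniformly over all initial hypotheses other than $w^*$, Algorithm D satisfies*
$$\mathbf EM=(C_\chi+o(1))\,2^n\,n^{\pi/4}\,e^{-\kappa\sqrt n}.$$
*Moreover, $\mathbf P(M>t\,\mathbf EM)\to e^{-t}$ for every $t\ge0$.*

Thus even an initial hypothesis with a single wrong bit gives no asymptotic advantage.

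## 3. Batch Learning

**Algorithm D′** (*Asynchronous batch mode* [3]). Replace D3 by

**D3′.** [Vote.] Draw $m-1$ further examples. For each $j$, sum the votes $-w_ju_j$ over all $m$ examples to obtain $V_j$. Flip a component maximising $V_j$, and return to D2.

Ties are broken uniformly at random, so that $m=1$ is Algorithm D.

Let $Q$ be the standard normal upper tail function, and set
$$b=Q^{-1}(1/n),\qquad a=b-\sqrt{\frac{8m}{\pi n}},\qquad \nu=\frac1{Q(a)}.$$
Roughly, $\nu$ is the number of wrong components needed for one of them to have a fair chance of winning the vote. For $0\le\rho\le1$ define
$$\psi_\rho(y)=\int_0^\infty e^{-t-yt^\rho}\,dt,\qquad I(\rho)=\int_0^\infty\log^+\frac{\psi_\rho(y)}{1-\psi_\rho(y)}\,dy .$$
The function $I$ is positive, and it is continuous by dominated convergence. Since $\psi_1(y)=1/(1+y)$, we have $I(1)=1$.

**Theorem 2** *Run Algorithm D′ with any batch size $m=m(n)\ge1$.*

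*(i) If $\nu\to\infty$, then*
$$\mathbf EM=\exp\bigl\{(1+o(1))\,I(a/b)\,n\log(1+\nu/n)\bigr\}+O(d).$$

*(ii) If $\nu$ is bounded, then $\mathbf EM=(1+o(1))d+O(1)$.*

No single-bit algorithm can finish in fewer than $d$ updates. Substituting $b=\sqrt{2\log n}+o(1)$ and $Q(z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$ gives the following regimes.

- If $m\log n/n\to\lambda\in[0,\infty)$, then $\mathbf EM=\bigl(1+e^{-4\sqrt{\lambda/\pi}}+o(1)\bigr)^n$.
- If $m\sim c\pi n\log n$ with $0<c<\frac14$, then $\mathbf EM=\exp\bigl\{n^{(1-2\sqrt c)^2+o(1)}\bigr\}$.
- If $m=\bigl\lceil\frac\pi4n(\sqrt{\log n}-s\sqrt{\log\log n})^2\bigr\rceil$ with $s>0$, then $\nu=(\log n)^{s^2+o(1)}$. Hence $\mathbf EM=O(n)$ for $s<1$, while $\mathbf EM$ is superpolynomial for $s>1$.
- If $m\ge\frac14\pi n\log n$, then $a\le0$ and $\mathbf EM=(1+o(1))d+O(1)$.

Near the target, most examples in a batch are already classified correctly, and their votes mainly add noise. Discarding them saves a factor of order $\log^2n$ in the batch size.

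**Algorithm D\*** (*Batch mode with voting by mistakes*). Replace D3 by

**D3\*.** [Filter and vote.] Proceed as in D3′, but sum the votes only over those of the $m$ examples that $w$ misclassifies.

**Theorem 3** *Let*
$$\lambda^*=\max_{0<\theta\le\pi/4}2\theta\,(\log\cot\theta)^2=1.076\ldots,$$
*and run Algorithm D\* with $m\sim\lambda n/\log n$. If $\lambda>\lambda^*$, then $\mathbf EM=O(d)$. If $0<\lambda<\lambda^*$ and $d\ge n/4$, then $\mathbf EM=e^{\Omega(n)}$.*

## 4. The Distance Chain

By symmetry take $w^*=(1,\ldots,1)$. Let $w$ have a set $\mathcal W$ of $k$ wrong components and a set $\mathcal C$ of $l=n-k$ correct ones. For $u$ uniform on $\mathbb B^n$ put
$$B=\sum_{i\in\mathcal W}u_i,\qquad A=\sum_{i\in\mathcal C}u_i,\qquad F_k=\{-B\le A<B\}.$$
The misclassified examples are exactly the points of $F_k$. Write $\mathbf E_k$ for expectation conditional on $F_k$.

As in [3, 9], we follow the distance to the target. Observed at updates, it is a birth-and-death chain absorbed at $0$. It moves from $k$ to $k-1$ with some probability $q_k$, and to $k+1$ with probability $p_k=1-q_k$, where $p_n=0$.

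**Lemma 1** *For each of the three algorithms, $q_k\ge k/n$.*

*Proof.* Given their number, the voting examples are independent, and each is uniform on the half-space or on $F_k$. In terms of the votes $x_i=-w_iu_i$, the half-space is $\{\sum_{\mathcal W}x_i\ge\sum_{\mathcal C}x_i\}$. The set $F_k$ adds the constraint $\sum_ix_i>0$.

Fix $i\in\mathcal W$ and $j\in\mathcal C$. In each example, condition on $x_i+x_j$ and on all the other votes. Whenever $(x_i,x_j)=(-1,1)$ is admissible, so is $(1,-1)$. Thus $V_i-V_j$ is a sum of independent terms, each equal to $0$, equal to $2$, or uniform on $\{-2,2\}$. It therefore stochastically dominates $V_j-V_i$.

The probabilities of choosing $i$ and $j$ are the means of $\varphi(V_i-V_j)$ and $\varphi(V_j-V_i)$ for the same nondecreasing function $\varphi$. So every wrong component is at least as likely to be chosen as every correct one. ∎

Let $\tau_k$ be the expected number of updates needed to pass from $k$ to $k-1$. Conditioning on the first step and solving the recursion gives
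$$\tau_k=1+p_k(\tau_k+\tau_{k+1}),\qquad \tau_k+1=2\sum_{j=k-1}^{n-1}\prod_{i=k}^{j}\frac{p_i}{q_i},\qquad \mathbf EM=\sum_{k=1}^d\tau_k. \tag{1}$$
In particular, if $q_i\ge q>\frac12$ for all $i\ge k$, then $\tau_k\le1/(2q-1)$.

Put $N=\lfloor n/2\rfloor$. The next lemma expresses the error probability through the discrete arcsine weights [4, Vol. I, Ch. III].

**Lemma 2** *For $1\le k\le n$,*
$$\mathbf P(F_k)=\frac12\sum_{0\le i<k/2}\alpha_i\alpha_{N-i},\qquad \mathbf E[B;F_k]=\frac{k\alpha_N}2,\qquad \mathbf E[A;F_k]=-\mathbf E[B^+;A+B=0].$$
*The last quantity vanishes for odd $n$.*

*Proof.* A sum of $j$ fair signs lies in $\{-1,0\}$ with probability $\alpha_{\lceil j/2\rceil}$. Also $\mathbf P(F_k)=\mathbf P(A+B\ge0)-\mathbf P(A\ge|B|)$. Writing $A=A'+\epsilon$ with $\epsilon$ a single sign, we get
$$\mathbf P(F_{k+1})-\mathbf P(F_k)=\mathbf P(A'+\epsilon\ge|B|)-\mathbf P(A'\ge|B+\epsilon|).$$
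Given a nonzero value of $B$, the two terms cancel. Given $B=0$, their difference is $\frac12\mathbf P(A'\in\{-1,0\})$. The increment is therefore $\frac12\alpha_i\alpha_{N-i}$ for $k=2i$, and $0$ for odd $k$. As $F_0$ is empty, the first identity follows.

The indicator of $F_k$ minus its image under $B\mapsto-B$ equals $1\{A+B\ge0\}-1\{A-B\ge0\}$. Hence $\mathbf E[B;F_k]=\mathbf E[B;A+B\ge0]=k\alpha_N/2$.

Finally, $F_k$ is the disjoint union of $\{|A|<B\}$, which is symmetric in $A$, and $\{A=-B,\ B>0\}$. ∎

Define $h_k=\mathbf E_k[B]/k=\alpha_N/(2\mathbf P(F_k))$ and $\theta_k=\arcsin\sqrt{k/n}$.

**Lemma 3** *Uniformly for $1\le k\le3n/4$, and for each fixed integer $r\ge1$,*
$$h_k=\frac{1+O(1/k)}{\theta_k}\sqrt{\frac\pi{2n}},\qquad \mathbf P(F_k)=\frac{\theta_k}\pi\bigl(1+O(1/k)\bigr),$$
$$\mathbf E_k[B^r]=O(k^{r/2}),\qquad \mathbf E_k[A]=O(1).$$
*In particular, $h_k\asymp k^{-1/2}$ and $\mathbf P(F_k)\asymp\sqrt{k/n}$.*

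*Proof.* Let $j=\lceil k/2\rceil$. We use $\alpha_i=(\pi i)^{-1/2}(1+O(1/i))$ and the identity $\sum_{i<j}\alpha_i=2j\alpha_j$. For $i<j$ we have $\alpha_{N-i}/\alpha_N=(1-i/N)^{-1/2}+O(1/N)$. Lemma 2 gives
$$\frac1{h_k}=2j\alpha_j+\sum_{1\le i<j}\frac{(1-i/N)^{-1/2}-1}{\sqrt{\pi i}}+O\Bigl(\frac{\sqrt j}N\Bigr).$$
The summand is increasing and is $O(\sqrt j/N)$. Comparing with an integral,
$$\frac1{h_k}=\int_0^j\frac{dt}{\sqrt{\pi t(1-t/N)}}+O(j^{-1/2})=2\sqrt{\frac N\pi}\arcsin\sqrt{\frac jN}+O(j^{-1/2}).$$
This proves the first two estimates.

Given $B>0$, the event $F_k$ allows at most $B$ values of $A$ of the right parity. Each has probability $O(n^{-1/2})$. Thus $\mathbf E[B^r;F_k]=O(k^{(r+1)/2}n^{-1/2})$, and likewise $\mathbf E[B^+;A+B=0]=O(\sqrt{k/n})$. Dividing by $\mathbf P(F_k)$ finishes the proof. ∎

## 5. Proof of Theorem 1

We let $n\to\infty$ through integers of one parity. For $k<n$ define $r_k$ by $q_k/p_k=(k/l)\,r_k$. Lemma 1 says that $r_k\ge1$.

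**Lemma 4** *The quantity $n[\log r_k-\log(1+h_k)]$ is bounded uniformly for $1\le k\le3n/4$. If $\theta_k\to\theta>0$ in this range, it tends to $g_\chi(\theta)$.*

*Proof.* A misclassified example disagrees with $w$ at $(k+B)/2$ wrong components and at $(l-A)/2$ correct ones. Put $D=B-A$ and $W=(1+D/n)^{-1}$, and write $\tilde{\mathbf E}X=\mathbf E_k[XW]/\mathbf E_k[W]$. Then
$$r_k=\frac{1+\tilde{\mathbf E}B/k}{1-\tilde{\mathbf E}A/l}.$$
On $F_k$ we have $|A|\le B$ and $W=1-D/n+O(B^2/n^2)$. By Lemma 3, for $X=A$ or $X=B$,
$$\tilde{\mathbf E}X=\mathbf E_kX-\frac{\operatorname{Cov}_k(X,D)}n+O\Bigl(\frac{k^{3/2}}{n^2}\Bigr),\qquad \operatorname{Cov}_k(X,D)=O(k).$$
Hence $\tilde{\mathbf E}B/k=h_k+O(1/n)$ and $\tilde{\mathbf E}A/l=O(1/n)$. This is the uniform bound.

Suppose now that $\theta_k\to\theta>0$, so that $h_k\to0$. Conditionally on $F_k$, the pair $(B/\sqrt k,A/\sqrt l)$ converges, with all moments, to a standard planar Gaussian conditioned to have polar angle in $(-\theta,\theta)$. Its angle is uniform. Its radius is independent of the angle, with mean $\sqrt{\pi/2}$ and second moment $2$. With $s=\sin2\theta/(2\theta)$, it follows that
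$$\frac{\operatorname{Var}_kB}k\to1+s-\frac{\pi\sin^2\theta}{2\theta^2},\qquad\frac{\operatorname{Var}_kA}l\to1-s,\qquad\frac{\operatorname{Cov}_k(A,B)}n\to0 .$$
For even $n$, the local limit theorem for $A$ gives
$$\mathbf E[B^+;A+B=0]=\sqrt{\frac2{\pi l}}\;\mathbf E\bigl[B^+e^{-B^2/2l}\bigr]+o(1)\to\frac{\sin\theta\cos\theta}\pi .$$
So for either parity, $n\,\mathbf E_k[A]/l\to-\chi\tan\theta/\theta$. The required limit is
$$-\Bigl(1+s-\frac{\pi\sin^2\theta}{2\theta^2}\Bigr)+(1-s)-\chi\frac{\tan\theta}\theta=g_\chi(\theta).\qquad∎$$

Set $\Lambda_j=\sum_{k\le j}\log r_k\ge0$. Since $\prod_{i\le j}(n-i)/i=\binom{n-1}j$, formula (1) becomes
$$\tau_1+1=2^n\,\mathbf E\,e^{-\Lambda_J},\qquad J\sim\operatorname{Bin}(n-1,\tfrac12). \tag{2}$$

*The central value $\Lambda_N$.* Put $f_k=\sqrt{\pi/(2n)}/\theta_k$ and $\bar f_k=\sqrt{\pi/(2k)}$. By Lemma 3 and the identity $\eta_k=1/(2j\alpha_j)$ with $j=\lceil k/2\rceil$, both
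$$\log(1+h_k)-f_k+\tfrac12f_k^2\qquad\text{and}\qquad\log(1+\eta_k)-\bar f_k+\tfrac12\bar f_k^2$$
are $O(k^{-3/2})$. In particular, the limit $\sigma$ exists. For fixed $k$ we have $h_k\to\eta_k$ and $f_k\to\bar f_k$. Dominated convergence therefore gives
$$\sum_{k\le N}\log\frac{1+h_k}{1+\eta_k}=\sum_{k\le N}(f_k-\bar f_k)-\frac12\sum_{k\le N}(f_k^2-\bar f_k^2)+o(1).$$

Write $\theta(x)=\arcsin\sqrt x$. The functions $\theta(x)^{-1}-x^{-1/2}$ and $\theta(x)^{-2}-x^{-1}$ have bounded variation on $(0,\frac12]$, so their Riemann sums have error $O(1/n)$. The right side is thus
$$\sqrt{\frac{\pi n}2}\int_0^{1/2}\Bigl(\frac1{\theta(x)}-\frac1{\sqrt x}\Bigr)dx-\frac\pi4\int_0^{1/2}\Bigl(\frac1{\theta(x)^2}-\frac1x\Bigr)dx+o(1).$$
Substituting $x=\sin^2\theta$ shows that the first term is $\kappa\sqrt n-\sqrt{\pi n}$.

By the definition of $\sigma$,
$$\sum_{k\le N}\log(1+\eta_k)=\sqrt{\pi n}-\frac\pi4\log n+\sigma+o(1).$$
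By Lemma 4 and bounded convergence,
$$\Lambda_N-\sum_{k\le N}\log(1+h_k)\to\int_0^{1/2}g_\chi(\theta(x))\,dx .$$
Adding these expressions,
$$\Lambda_N=\kappa\sqrt n-\frac\pi4\log n+\frac1\pi-\log C_\chi+o(1). \tag{3}$$

*The fluctuation of $J$.* For $k\sim n/2$, Lemmas 3 and 4 give $\log r_k\sim\sqrt{8/(\pi n)}$. Hence $\Lambda_J-\Lambda_N$ converges in law to a centred Gaussian of variance $2/\pi$.

On the event $|J-N|\le n/5$ we have $|\Lambda_J-\Lambda_N|=O(|J-N|/\sqrt n)$. The sub-Gaussian tails of $J$ make $e^{\Lambda_N-\Lambda_J}$ uniformly integrable there. The complementary event has probability $e^{-\Omega(n)}$, and on it $e^{\Lambda_N-\Lambda_J}\le e^{O(\sqrt n)}$. Thus $\mathbf E\,e^{\Lambda_N-\Lambda_J}\to e^{1/\pi}$. With (2) and (3), this gives
$$\tau_1\sim C_\chi\,2^nn^{\pi/4}e^{-\kappa\sqrt n}.$$

*Other initial hypotheses.* From (1), $\tau_{k+1}\le(q_k/p_k)\tau_k$. Also $\Lambda_j=O(\sqrt j)$ for $j\le N$, so
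$$\sum_{j=1}^N\tau_{j+1}\le\tau_1\sum_{j=1}^N e^{O(\sqrt j)}\binom{n-1}j^{-1}=O(\tau_1/n).$$
For $k>N$, Lemma 1 gives $q_k\ge\frac12$, and hence $\tau_k\le2n$. Therefore $\mathbf EM=\tau_1(1+O(1/n))$ uniformly in $d\ge1$.

*The limit law.* For integers $t\ge0$ let $H(t)=\mathbf E(M-t)^+$. The Markov property and the uniform estimate just proved give $H(t)=\mathbf P(M>t)\,\tau_1(1+O(1/n))$. Also $H(t)-H(t+1)=\mathbf P(M>t)$. Thus $H(t+1)/H(t)=1-(1+O(1/n))/\tau_1$, and iterating gives
$$\mathbf P(M>t)=(1+O(1/n))\exp\{-(1+O(1/n))\,t/\tau_1\}.\qquad∎$$

## 6. Proofs of Theorems 2 and 3

Arrange the voting examples as the rows of a matrix. We show that a bounded number of its columns behave independently, even on events of polynomially small probability. Extremes can then be handled by the usual Poisson approximation [7].

Suppose $F\subseteq\mathbb B^n$ is invariant under a group of coordinate permutations. By Parseval's identity, the squares of the moments $\mathbf E[\prod_{i\in T}u_i\mid F]$ sum to $1/\mathbf P(F)$ over all index sets $T$. Sets in the same orbit have the same moment, so
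$$\Bigl|\mathbf E\Bigl[\prod_{i\in T}u_i\Bigm|F\Bigr]\Bigr|\le\bigl(\mathbf P(F)\,|\operatorname{orbit}(T)|\bigr)^{-1/2}. \tag{4}$$

For $R$ independent rows $u^{(s)}$ uniform on $F$, put $\mu_i=\mathbf E[u_i\mid F]$. Define the centred vote totals
$$Z_i=-w_iR^{-1/2}\sum_{s=1}^R\bigl(u_i^{(s)}-\mu_i\bigr).$$
Hoeffding's inequality gives, for every $R$,
$$\mathbf P\bigl(\max_i|Z_i|>2\sqrt{\log n}\bigr)\le2/n. \tag{5}$$

**Lemma 5** *Partition the coordinates into one or two classes, each of size at least $n^{0.9}$. Suppose $F$ is invariant under permutations within classes, $\mathbf P(F)\ge n^{-0.1}$, and $n^{1/4}\le R\le n\log^2n$. All levels below are assumed to be at most $3\sqrt{\log n}$.*

*(i) For fixed $r$, uniformly in distinct $i_1,\ldots,i_r$ and in the levels $z_j$,*
$$\mathbf P(Z_{i_1}>z_1,\ldots,Z_{i_r}>z_r)=(1+o(1))\prod_jQ(z_j).$$

*(ii) Let $\mathcal I,\mathcal J$ be disjoint index sets. If $z,z'\to\infty$, $|\mathcal I|Q(z)\to y$ and $|\mathcal J|Q(z')\to y'$, then*
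$$\mathbf P\bigl(\max_{\mathcal I}Z_i\le z,\ \max_{\mathcal J}Z_i\le z'\bigr)\to e^{-y-y'}.$$

*Proof.* By (4), moments of order one are $O(n^{-0.4})$, and moments of each fixed higher order are $O(n^{-0.85})$. The law of $r$ entries of a row therefore has density $1+O(n^{-0.8})$ with respect to the product of its marginals.

Let $\mathbf P^0$ be the law under which the $r$ columns are independent with their true marginals, and let $L=d\mathbf P/d\mathbf P^0$. Each row contributes to $L$ an independent factor of $\mathbf P^0$-mean one. With $v=\log^2n$, both $\mathbf E^0L^v$ and $\mathbf E^0L^{1-v}$ are thus at most $(1+O(v^2n^{-1.6}))^R=1+o(1)$. For any event $\mathcal E$ determined by these columns, Hölder's inequality gives
$$\mathbf P(\mathcal E)\le(1+o(1))\,\mathbf P^0(\mathcal E)^{1-1/v},\qquad \mathbf P^0(\mathcal E)\le(1+o(1))\,\mathbf P(\mathcal E)^{1-1/v}.$$
So $\mathbf P(\mathcal E)\sim\mathbf P^0(\mathcal E)$ whenever $\mathbf P^0(\mathcal E)\ge n^{-O(1)}$.

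We now use the classical moderate deviation theorem [4, Vol. II, §XVI.7]. For a standardised binomial variable with $R$ trials and success probability bounded away from $0$ and $1$, the probability of exceeding $z$ is $(1+o(1))Q(z)$, uniformly for $z\le o(R^{1/6})$. Since $\operatorname{Var}Z_i=1-O(n^{-0.8})$, part (i) follows.

By (i), the $r$th factorial moment of the total number of exceedances in (ii) tends to $(y+y')^r$. That number is therefore asymptotically Poisson, which proves (ii). ∎

Below we write $U=\max_{\mathcal W}Z_i$ and $U'=\max_{\mathcal C}Z_i$. An update is *good* if it flips a wrong component. We also use the fact that $Q(z+t/z)\sim e^{-t}Q(z)$ as $z\to\infty$ with $t$ fixed.

### Proof of Theorem 2

Let $F$ be the half-space, and form the $Z_i$ from the $R=m-1$ additional examples. The calculation in Lemma 2 gives
$$\mu_i=\frac{\alpha_N}{2\mathbf P(F)}=\sqrt{\frac2{\pi n}}\,\bigl(1+O(n^{-1/2})\bigr).$$
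The mean vote is $\mu_i$ on $\mathcal W$ and $-\mu_i$ on $\mathcal C$. The triggering example changes each total by one. Hence, for $n^{1/3}\le m\le n\log^2n$, there is an $\varepsilon=O(n^{-1/6})$ such that the update is
$$\text{good if }\ U-a>U'-b+\varepsilon,\qquad\text{bad if }\ U-a<U'-b-\varepsilon. \tag{6}$$

**Part (i).** By passing to subsequences, assume that $\nu/n\to\vartheta\in[0,1]$ and $a/b\to\rho$. Assume also that either $m\ge n^{1/3}$ throughout or $m<n^{1/3}$ throughout. Note that $\vartheta>0$ forces $\rho=1$. Put
$$Y=40,\quad p(y)=\psi_\rho(y)\quad\text{if }\vartheta=0;\qquad\quad Y=\frac2{3\vartheta},\quad p(y)=\frac{1-\vartheta y}{1-\vartheta y+y}\quad\text{if }\vartheta>0 .$$
We claim the following, where (b) and (c) hold for large $n$.

(a) If $k\ge1$ and $k/\nu\to y\in[0,Y]$, then $p_k\to p(y)$.

(b) For some constant $c>0$, we have $q_k\ge ck/\nu$ for all $k\le Y\nu$.

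(c) We have $q_k\ge3/5$ for all $k\ge Y\nu$.

*Proof of (a) for $m\ge n^{1/3}$.* Since $a\to\infty$, we have $m=O(n\log n)$, so (6) and Lemma 5 apply. Let $G=a(U-a)$ and $G'=b(U'-b)$. Lemma 5(ii) gives
$$\mathbf P(G\le t,\ G'\le t')\to\exp\{-ye^{-t}-(1-\vartheta y)e^{-t'}\}.$$
Thus $e^{-G}$ and $e^{-G'}$ converge to independent exponential variables $\xi,\xi'$ of rates $y$ and $1-\vartheta y$, with $\xi=\infty$ if $y=0$. By (6), $p_k\to\mathbf P(\xi>(\xi')^\rho)=p(y)$.

*Proof of (a) for $m<n^{1/3}$.* Here $\vartheta=1$, and we must show that $q_k\to y$. Break ties by adding an independent uniform $[0,1]$ variable to each $V_i$. Let $\Psi$ be the continuous tail function of this score for a column of $m$ fair signs. Put $\xi_i=n\Psi(\text{score of }i)$. The component with the least $\xi_i$ is flipped.

Suppose $y>0$. Applying (4) to the half-space and to $F_k$ shows that any $r$ columns have density $1+O(mn^{-1/2})=1+o(1)$ relative to fair signs. The factorial moment argument of Lemma 5 then shows that $\min_{\mathcal W}\xi_i$ and $\min_{\mathcal C}\xi_i$ converge to independent exponentials of rates $y$ and $1-y$. Hence $q_k\to y$.

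Suppose $y=0$. The same reasoning applies to the correct columns alone. Indeed $\mathbf P(F_k)=\Omega(n^{-1/2})$, so (4) bounds their moments in the triggering row by $O(n^{-1/4})$. Thus $\min_{\mathcal C}\xi_i$ is tight. A single wrong column has density at most $2+o(1)$, so $\mathbf P(\min_{\mathcal W}\xi_i\le t)\le3kt/n\to0$ for each $t$. Hence $q_k\to0$.

*Proof of (b) and (c).* For $\vartheta>0$ both follow from Lemma 1. Let $\vartheta=0$, in which case $m\ge n^{1/3}$. Let $X'$ count the correct columns with $Z_i>b+2/b$. Let $X$ count the columns with $Z_i>a+3/a$ in a chosen set of $k'$ wrong ones. By (6), the update is good when $X\ge1$ and $X'=0$.

For (c), take $k'=\lceil40\nu\rceil$. Lemma 5 gives
$$p_k\le\mathbf P(X=0)+\mathbf EX'\le\exp(-40e^{-3})+e^{-2}+o(1)<2/5 .$$
For (b), take $k'=\min(k,\lfloor\nu\rfloor)$. Lemma 5(i) gives
$$q_k\ge\mathbf E\bigl[X-X(X-1)-XX'\bigr]\ge\frac{k'}\nu\,e^{-3}\bigl(1-e^{-3}-e^{-2}-o(1)\bigr).$$
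This proves the claims.

Now let $S=\sum_{k\le Y\nu}\log^+(p_k/q_k)$. By (a), (b) and dominated convergence,
$$\frac S\nu\to\Gamma:=\int_0^Y\log^+\frac{p(y)}{1-p(y)}\,dy .$$
By (1) and (c), $\tau_k=O(\nu e^S)$ for $k\le Y\nu$, and $\tau_k\le5$ for larger $k$. Hence $\mathbf EM\le e^{(\Gamma+o(1))\nu}+5d$.

For the lower bound, note that $p$ is continuous and strictly decreasing, and equals $\frac12$ at a unique $y^*\in(0,Y)$. Fix $y_0<y^*$. By (a), for large $n$ we have $p_k\ge q_k$ for all $k\le y_0\nu$. By (1),
$$\mathbf EM\ge\tau_1\ge\prod_{k\le y_0\nu}\frac{p_k}{q_k}.$$
Letting $y_0\uparrow y^*$ gives $\mathbf EM\ge e^{(\Gamma-o(1))\nu}$.

Finally, $\Gamma=I(\rho)$ if $\vartheta=0$. If $\vartheta>0$, then
$$\Gamma=\int_0^{1/(1+\vartheta)}\log\frac{1-\vartheta y}y\,dy=\frac{\log(1+\vartheta)}\vartheta .$$
In both cases $\Gamma\nu\sim I(a/b)\,n\log(1+\nu/n)$.

**Part (ii).** Here $a\le a_0$ for some constant $a_0$, so $m\ge n$ for large $n$. Put $\gamma=1-Q(a_0+2)<1$. We claim that $p_k\le\gamma^k+o(1)$ uniformly in $k$.

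If $m>n\log^2n$, the gap $2\mu_i\sqrt R$ exceeds $\log n$, and (5) gives $p_k\le2/n$. Otherwise Lemma 5(i) gives $\mathbf P(U'>b+1)\to0$. With inclusion–exclusion, it also shows that any fixed number $r$ of wrong columns all have $Z_i\le a_0+2$ with probability $\gamma^r+o(1)$. As $r$ is arbitrary, the claim follows from (6).

By (1), the $\tau_k$ are therefore uniformly bounded, and $\tau_k=1+O(\gamma^k)+o(1)$ uniformly in $k$. Summing over $k\le d$ completes the proof. ∎

### Proof of Theorem 3

Consider any sequence of distances $k=k(n)\le3n/4$. The number of voters is
$$R=1+\operatorname{Bin}\bigl(m-1,\ (2+o(1))\mathbf P(F_k)\bigr).$$
Its mean is $\Omega(\sqrt n/\log n)$, so $R\sim2m\mathbf P(F_k)$ in probability. Condition on such a value of $R$. The voters are then independent and uniform on $F_k$, and we form the $Z_i$ from them.

By Lemma 3, the mean vote is $h_k$ on $\mathcal W$ and $O(1/n)$ on $\mathcal C$. The update is therefore good if $U+\Delta>U'$ and bad if $U+\Delta<U'$, where $\Delta\sim h_k\sqrt R$. Since $h_k=\alpha_N/(2\mathbf P(F_k))$,
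$$\Delta^2\sim\frac{\lambda}{\pi\,\mathbf P(F_k)\log n}\asymp\frac{\sqrt{n/k}}{\log n}. \tag{7}$$

If $k\le n/\log^5n$, then $\Delta/\sqrt{\log n}\to\infty$, and (5) gives $q_k\to1$.

If $k>n/\log^5n$, Lemma 5 applies to $F_k$ with the classes $\mathcal W$ and $\mathcal C$. Put $b_j=Q^{-1}(1/j)$. Both $b_k$ and $b_l$ are asymptotic to $b$. The derivative of $-\log Q(z)$ is asymptotic to $z$, so
$$b(b_l-b_k)=(1+o(1))\log(l/k).$$
By Lemma 5(ii), $b(U-b_k)$ and $b(U'-b_l)$ converge to independent standard Gumbel variables. Their difference has the logistic distribution. There are two cases.

- If $k/n\to0$, then (7) gives $b\Delta\asymp(n/k)^{1/4}$. This dominates $\log(l/k)$, so $q_k\to1$.
- If $\theta_k\to\theta>0$, then (7) and Lemma 3 give $b\Delta\to\sqrt{2\lambda/\theta}$. Hence
$$\frac{q_k}{p_k}\to\tan^2\theta\;e^{\sqrt{2\lambda/\theta}}. \tag{8}$$

The limit in (8) exceeds $1$ for all $\theta\ge\pi/4$. For $\theta<\pi/4$ it exceeds $1$ exactly when $\lambda>2\theta(\log\cot\theta)^2$.

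Suppose $\lambda>\lambda^*$. Every subsequential limit of $q_{k(n)}$ then exceeds $\frac12$, and Lemma 1 covers $k>3n/4$. So $\liminf_n\min_kq_k>\frac12$. By (1) the $\tau_k$ are uniformly bounded, and $\mathbf EM=O(d)$.

Suppose $\lambda<\lambda^*$. The maximum defining $\lambda^*$ is attained at some $\theta<\pi/6$, because the function is below $\frac12$ on $[\pi/6,\pi/4]$. By (8) there are $0<x_1<x_2<\frac14$ and $\delta>0$ such that, for large $n$, we have $p_k/q_k\ge1+\delta$ whenever $x_1n\le k\le x_2n$. For $d\ge n/4$, formula (1) yields
$$\mathbf EM\ge\tau_{\lceil x_1n\rceil}\ge(1+\delta)^{(x_2-x_1)n-1}.\qquad∎$$
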